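# Probing and lattice tests close the integrality gap of the configuration LP for scheduling identical and related machines

Claude

*Autonomous unpublished manuscript*

**Abstract** Linearly many rounds of the standard lift-and-project hierarchies leave a constant integrality gap on the configuration LP for makespan scheduling on identical machines. We show that a divisibility test, applied recursively, removes this gap. We study a problem-independent hierarchy that probes variables and checks whether the affine hull of the remaining face contains an integer point. Each fixed level is computable in time polynomial in the size of the LP, keeps all integer solutions, and breaks no symmetry. For identical machines the gap is at most $1+\varepsilon$ after $2^{O(1/\varepsilon)}$ rounds, and $2^{\Omega(1/\varepsilon)}$ rounds are necessary. The upper bound holds for a polynomial-size version of the LP, and so gives a polynomial-time approximation scheme. Constantly many rounds also suffice for machines with arbitrary speeds, provided that the number of machine types and the dimension of the jobs are constant. In contrast, for every $c$ there is a fixed set of job sizes for which linearly many rounds of Sum-of-Squares, even followed by the same test, accept a makespan that cannot be attained with $c$ extra machines.

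**Keywords** Machine scheduling · Configuration LP · Integrality gap · Probing · Sum-of-Squares

## 1 Introduction

### Scheduling

In the problem $P||C_{\max}$, a set $J$ of $n$ jobs with positive processing times $p_j$ is distributed over a set $M$ of $m$ identical machines. The aim is to minimize the largest load, called the *makespan*.

We also consider a more general model. Machine $i$ has a type $\tau(i)\in\{1,\dots,K\}$ and a speed $s_i>0$. Job $j$ has a size $p_j^\tau\in\mathbb Q_{\ge0}^D$ for each type $\tau$, and adds $p_{ij}=p_j^{\tau(i)}/s_i$ to the load of machine $i$. The makespan is the largest coordinate of any load. We write $|\cdot|$ for the maximum norm of a vector. For constant $K$ and $D$, this model includes related machines, unrelated machines of few types, and vector scheduling. Each of these has a polynomial-time approximation scheme (PTAS) built on a tailored rounding of the input [4, 7, 14–16, 18].

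**Configuration LP** Fix a target $T>0$ and a threshold $\eta\in[0,1)$. Job $j$ is *long* for machine $i$ if $|p_{ij}|>\eta T$. A *configuration* for $i$ is a set $C$ of long jobs, possibly empty, whose load is at most $T$ in every coordinate. The variable $y_{iC}$ indicates that $i$ uses $C$, and $x_{ijC}$ indicates that $i$ uses $C$ and processes $j$. The polytope $\mathrm{clp}_\eta(T)$ is defined by

$$\sum_C y_{iC}=1\quad\text{for all } i,\qquad \sum_{i,C}x_{ijC}=1\quad\text{for all } j,$$

$$\sum_j p_{ij}x_{ijC}\le T\,y_{iC}\mathbf 1\quad\text{for all } i,C,\qquad 0\le x_{ijC}\le y_{iC}\quad\text{for all } i,j,C,$$

together with $x_{ijC}=y_{iC}$ if $j\in C$, and $x_{ijC}=0$ if $j\notin C$ is long for $i$. Its integer points are the schedules of makespan at most $T$.

For fixed $D$ and $\eta>0$ this LP has polynomial size. It is the assignment LP strengthened by a disjunction over the large coefficients of each machine, as in [2]. For identical machines and $\eta=0$, the $y$ variables determine $x$, and we obtain the usual configuration LP over sets of jobs. The *multiset LP* of [19] is the variant in which a configuration is a multiset of processing times, and each processing time must be covered the right number of times.

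**Integrality gap** A relaxation has *integrality gap at most* $\alpha$ if its feasibility for a target $T$ implies that some schedule has makespan at most $\alpha T$.

### Hierarchies

**Negative results** Kurpisz, Mastrolilli, Mathieu, Mömke, Verdugo and Wiese [19] asked whether a general-purpose hierarchy, applied to a known LP, can match the PTAS for $P||C_{\max}$. Using the Petersen graph, they showed that the multiset LP keeps a gap of $1024/1023$ after $\Omega(n)$ rounds of Sherali–Adams or of the semidefinite Lovász–Schrijver hierarchy. Verdugo, Verschae and Wiese [25] extended this to Sum-of-Squares (SoS).

In a related direction, the additive gap of the configuration LP for bin packing was recently shown to be unbounded [22]; see [10, 27] for improvements. These results concern individual instances, and such a gap may disappear when the jobs are duplicated.

**Positive results** The paper [25] also obtains gap $1+\varepsilon$ from Sherali–Adams after adding problem-specific inequalities that order the machines. It uses $2^{\tilde O(1/\varepsilon^2)}$ rounds, or $\mathrm{poly}(1/\varepsilon)$ rounds with further inequalities built from the rounded job sizes. Its authors suggest that symmetry is the main barrier.

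Cutting-plane closures have general rank bounds [1, 9]. However, separation is already NP-hard for the first Chvátal–Gomory closure [11], so these bounds do not give polynomial-time algorithms.

**Lattice tests** The obstruction in [19] is arithmetic. Throughout the polytope, a certain number of machines equals half of an odd integer, so the affine hull contains no integer point. This can be detected in polynomial time.

Such tests have been combined with linear programming for constraint satisfaction [5], also in versions that first fix some variables [8, 21, 26]. Tentatively fixing a variable is known in integer programming as *probing* [23]. The following hierarchy adapts these ideas to arbitrary 0/1 programs.

**Definition 1** For a rational polytope $P\subseteq[0,1]^E$, let $\Lambda(P)=P$ if the affine hull of $P$ contains an integer point, and $\Lambda(P)=\emptyset$ otherwise. Set $Z^0(P)=\Lambda(P)$. A variable $e\in E$ *fails at level* $r$ if $Z^r(P\cap\{x_e=1\})=\emptyset$. Define

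$$Z^{r+1}(P)=\Lambda\big(\{x\in P:\ x_e=0\text{ for every }e\text{ that fails at level }r\}\big).$$

Without $\Lambda$, this is weaker than the linear Lovász–Schrijver hierarchy.

### Our results

We answer the question of [19] positively for this hierarchy, and determine the number of rounds up to a constant factor in the exponent.

**Theorem 1** *Consider $P||C_{\max}$.*

*(i) For every $\varepsilon\in(0,1)$ there is $r=2^{O(1/\varepsilon)}$ such that $Z^r(\mathrm{clp}_\eta(T))$ has integrality gap at most $1+\varepsilon$ for all $\eta\le\varepsilon/6$. For fixed $\varepsilon$ and $\eta=\varepsilon/6$, the relaxation can be solved and rounded in polynomial time.*

*(ii) For every integer $L\ge2$ there is an instance on which, for every $\eta$, the gap after $\lfloor 3^L/2\rfloor-3$ rounds is at least $1+1/(1000L)$. Hence $2^{\Omega(1/\varepsilon)}$ rounds are necessary as $\varepsilon\to0$.*

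*Both bounds on the gap also hold for the multiset LP.*

The hierarchy is given no rounding of the job sizes and no ordering of the machines, and it preserves every symmetry of the LP. So symmetry need not be broken to reach gap $1+\varepsilon$. The same hierarchy works for machines with distinct speeds, where there may be no symmetry to break.

**Theorem 2** *For all $\varepsilon\in(0,1)$, $K$ and $D$ there is $r=r(\varepsilon,K,D)$ with the following property. On instances with $K$ machine types, arbitrary speeds and $D$-dimensional jobs, $Z^r(\mathrm{clp}_\eta(T))$ has integrality gap at most $1+\varepsilon$ for all $\eta\le\varepsilon/(6D)$.*

The resulting algorithms are much slower than the specialized schemes. The point is that one generic procedure attains the approximation guarantee of all of them.

Our last result shows that the lattice test and its recursive use both matter. It strengthens the lower bounds of [19, 25] by allowing extra machines and a final lattice test. It also covers configurations that are sets of jobs, a case left open in [19].

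**Theorem 3** *For every integer $c\ge0$ there are $\gamma>0$, an integer $T$, and a finite set of integer job sizes in $(T/4,T/2)$ with the following property. For infinitely many $n$ there is an instance with $n$ jobs of these sizes and $m=n/3$ identical machines such that:*

*(i) every schedule on $m+c$ machines has makespan at least $T+1$;*

*(ii) level $\lfloor\gamma n\rfloor$ of SoS over $\mathrm{clp}_0(T)$ is feasible, and its affine hull in the lifted space contains an integer point.*

*Part (ii) also holds for every $\mathrm{clp}_\eta(T)$, for the multiset LP, and for the assignment LP.*

The construction also shows that the unbounded additive gap in bin packing can persist under all odd multiples of one instance (Corollary 2).

Section 2 proves a rounding lemma for arbitrary 0/1 programs. Sections 3 and 4 prove Theorem 1, Sect. 5 proves Theorem 2, and Sect. 6 proves Theorem 3.

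## 2 The hierarchy and a rounding lemma

A *sum map* is a linear map in which every output coordinate is a sum of some input coordinates. For identical machines, adding up the variables $y_{iC}$ of one machine gives sum maps from $\mathrm{clp}_0(T)$ into every $\mathrm{clp}_\eta(T)$ and into the multiset LP.

**Lemma 1** *Let $P\subseteq[0,1]^E$ and $Q\subseteq[0,1]^{E'}$ be rational polytopes.*

*(i) $Z^r(P)$ is a face of $P$ that contains $P\cap\mathbb Z^E$ and $Z^{r+1}(P)$. It is invariant under every permutation of $E$ that preserves $P$. For fixed $r$ it can be computed in polynomial time.*

*(ii) If $\psi$ is a sum map with $\psi(P)\subseteq Q$, then $\psi(Z^r(P))\subseteq Z^r(Q)$. In particular, $Z^r$ is monotone.*

*Proof* (i) The structural claims follow by induction on $r$. For example, if an integer point of $P$ has $x_e=1$, then it lies in $Z^r(P\cap\{x_e=1\})$, so $e$ does not fail.

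The recursion evaluates $\Lambda$ at most $(|E|+1)^r$ times, always on a face obtained by fixing variables. The affine hull is found by linear programming, and it is tested with the Hermite normal form [24].

(ii) The map $\psi$ sends integer points to integer points, which settles the applications of $\Lambda$ and the case $r=0$. Suppose that $e'\in E'$ fails at level $r$, and let $e$ occur in the sum that defines $e'$. Then $\psi(P\cap\{x_e=1\})\subseteq Q\cap\{x_{e'}=1\}$, so $e$ fails by induction. Hence coordinate $e'$ vanishes on $\psi(Z^{r+1}(P))$. □

The next lemma is the reason why the hierarchy need not be told how to round the input. The sets $E_k$ appear only in the analysis.

**Lemma 2** *Let $E_1,\dots,E_t\subseteq E$ be disjoint, let $N\ge1$ be an integer, and suppose that $Z^r(P)\neq\emptyset$ for $r=tN+1$. Then $P$ has a face $F$ whose affine hull contains an integer point, and on which each $E_k$ is of one of two kinds:*

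- *rich: $N$ of its variables equal $1$ on all of $F$;*
- *frozen: each of its variables is constant on $F$, with value $0$ or $1$.*

*Proof* For $H\subseteq\bigcup_kE_k$ let $P_H=P\cap\{x_e=1: e\in H\}$. Start with $H=\emptyset$. Add variables to $H$ one at a time, as long as this preserves the conditions

$$|H\cap E_k|\le N\ \text{ for all }k,\qquad Z^{r-|H|}(P_H)\ne\emptyset .$$

When the process stops, $s=r-|H|\ge1$. Put $F=Z^s(P_H)$. This face is nonempty, so its affine hull contains an integer point.

If $|H\cap E_k|=N$, call $E_k$ rich. Otherwise no $e\in E_k\setminus H$ could be added to $H$. Each such $e$ therefore fails at level $s-1$ for $P_H$ and vanishes on $F$. So $E_k$ is frozen. □

Write $z_k(x)=\sum_{e\in E_k}x_e$. The following rounding step is the one behind Gomory's asymptotic theorem [12].

**Lemma 3** *In the setting of Lemma 2, let $A$ be an integer matrix with $t$ columns whose subdeterminants have absolute value at most $\Delta\ge1$. Suppose that $Az(x)=b$ for all $x\in F$. Then for every $x\in F$ there is $\hat z\in\mathbb Z^t$ such that*

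$$A\hat z=b,\qquad |\hat z-z(x)|\le t\Delta,\qquad \hat z_k=z_k(x)\ \text{ for all frozen }E_k .$$

*In particular, $\hat z\ge0$ if $N\ge t\Delta$.*

*Proof* Apply the map $z$ to an integer point of the affine hull of $F$, and call the result $w$. Then $w$ is integral, $Aw=b$, and $w$ agrees with $z(x)$ on the frozen coordinates. So $z(x)-w$ lies in the kernel of $A$ and is supported on the rich coordinates.

By Cramer's rule, the space of such vectors has a basis of at most $t$ integer vectors $g_\ell$ with $|g_\ell|\le\Delta$. Write $z(x)-w=\sum_\ell\lambda_\ell g_\ell$ and take $\hat z=w+\sum_\ell\lfloor\lambda_\ell\rfloor g_\ell$. The last claim holds because rich coordinates have $z_k(x)\ge N$. □

The two lemmas already give a general principle. If some small system of equations explains the infeasibility of a 0/1 program, then the hierarchy refutes the program without being given that system.

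**Corollary 1** *Suppose that $P\subseteq\{x:Bx=b\}$ for some integer matrix $B$ with $d\geq1$ rows and entries of absolute value at most $W\ge1$, and that $Bx=b$ has no solution in nonnegative integers. Then $Z^r(P)=\emptyset$ for some $r=(2dW)^{O(d)}$, which does not depend on $b$ or on the number of variables.*

*Proof* Group the variables by their column of $B$, and let $A$ consist of the distinct columns. Then $t\le(2W+1)^d$, and we may take $\Delta=d!\,W^d$. If $Z^{t^2\Delta+1}(P)$ were nonempty, Lemmas 2 and 3 with $N=t\Delta$ would give a nonnegative integer solution. □

## 3 Integrality gap for identical machines (Theorem 1(i))

Scale so that $T=1$. Let $q=\lceil3/\varepsilon\rceil$ and $\delta=1/q$. Then $\eta\le\delta$ and $(1+\delta)^2\le1+\varepsilon$.

Call a job *large* if $p_j>\delta$. Its *rounded size* $\bar p_j$ is the largest number $\delta(1+\delta)^a\le p_j$ with $a\ge0$ an integer. A *pattern* is a multiset of rounded sizes with sum at most $1$. The *coarse class* of a rounded size $\bar p\le 1$ is $\lfloor q\bar p\rfloor\in\{1,\dots,q\}$.

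We apply Lemma 3 only to the coarse classes, and repair the rounded sizes afterwards. This avoids logarithmic factors in the exponent. Let $A$ have one column per pattern, one row of ones, and for each $k\le q$ a row counting the elements of coarse class $k$.

**Lemma 4** *The number of patterns is $t\le e^{2q+1}$. The subdeterminants of $A$ have absolute value at most $\Delta=\lceil2^{q+1}e^q\rceil$.*

*Proof* Give each multiset of rounded sizes with sum $\sigma$ the weight $e^{q(1-\sigma)}$. Every pattern has weight at least $1$, so

$$t\le e^q\prod_{a\ge0}\big(1-e^{-(1+\delta)^a}\big)^{-1}\le\exp\Big(q+2\sum_{a\ge0}e^{-1-a\delta}\Big)\le e^{2q+1}.$$

Here we used $-\ln(1-u)\le2u$ for $0\le u\le1/e$.

Now multiply row $k$ of $A$ by $k/q$. Every column of the resulting matrix has $\ell_1$-norm at most $2$, so its subdeterminants are at most $2^{q+1}$ in absolute value. Undoing the scaling costs a factor of at most $q^q/q!\le e^q$. □

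*Proof of Theorem 1(i)* For a pattern $\pi$, let $E_\pi$ consist of the variables $y_{iC}$ for which the large jobs of $C$ form $\pi$. Put

$$R=qt^2\Delta,\qquad N=t\Delta+R,\qquad r=tN+1=2^{O(1/\varepsilon)}.$$

Suppose that $Z^r(\mathrm{clp}_\eta(1))\neq\emptyset$. Take the face $F$ of Lemma 2, and let $z$ be the vector of class sums of a point of $F$.

At every point of the LP, the entries of $z$ sum to $m$, and $z$ covers each rounded size exactly as often as it occurs among the jobs. In particular $Az$ is constant. Lemma 3 gives an integer vector $\hat z\ge0$. Assign pattern $\pi$ to $\hat z_\pi$ machines, and regard the elements of the patterns as slots.

The *surplus* of a rounded size is its number of slots minus its number of jobs. Since $A\hat z=Az$, the surpluses sum to zero within each coarse class. A pattern has at most $q$ elements, so the positive surpluses sum to at most $q\cdot t\cdot t\Delta=R$.

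A size with positive surplus occurs in a pattern with $\hat z_\pi\neq z_\pi$. That pattern is rich, so it is used on at least $N-t\Delta=R$ machines. We can therefore greedily mark as many slots of each size as its positive surplus, with all marked slots on different machines.

Fill every unmarked slot with a job of the same rounded size. In each coarse class, the remaining jobs and the marked slots are equally many, and we match them arbitrarily. A job exceeds its marked slot by less than $\delta$ in rounded size. So every machine has rounded load at most $1+\delta$, and true load at most $(1+\delta)^2$.

Finally, add the other jobs one at a time to a least loaded machine. The LP implies $\sum_jp_j\le m$, so that machine has load at most $1$ before the addition and at most $1+\delta$ after it. The makespan is at most $1+\varepsilon$.

The argument applies unchanged to the multiset LP. For fixed $\varepsilon$ and $\eta>0$, every step takes polynomial time, including the construction of $F$. □

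Binary search on $T$ turns this into a PTAS.

## 4 Lower bound on the number of rounds (Theorem 1(ii))

### The hard instances

We build a path of machine groups along which an imbalance is repeatedly tripled. A similar use of single jobs, triples and three-digit sizes appears in a recent lower bound on the migration factor [28].

Let $W=3^L-2$ and $T=1000L$. There are *groups* $\pm1,\dots,\pm2L$ and *links* $-2L+1,\dots,2L-1$. For $g>0$, group $\pm g$ has *inner link* $\pm(g-1)$ and *outer link* $\pm g$. Put

$$\beta_{\pm g}=\begin{cases}3&\text{if $g$ is odd,}\\ 1&\text{if $g<2L$ is even,}\\ 0&\text{if $g=2L$.}\end{cases}$$

The outer links of the two last groups are only formal and contain no jobs. There are $4LW$ machines, and the jobs are as follows.

- An even link $\ell$ has $W$ *light* jobs of size $100L+4\ell$, and $W$ *heavy* jobs that are longer by $3$.
- An odd link $\ell$ has $2W$ light jobs of size $100L+4\ell$, and $2W$ heavy jobs that are longer by $1$.
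- Group $g$ has $W$ *markers* of size $T-\rho_g-3$. Here $\rho_g$ is the total size of one light inner job and $\beta_g$ light outer jobs.

In the *intended distribution*, each marker of group $g$ is joined by one inner job and $\beta_g$ outer jobs. This uses every link job exactly once.

**Lemma 5** *No schedule has makespan at most $T$.*

*Proof* Suppose that one does. Markers are longer than $T/2$, so each machine has exactly one, and we assign the machine to that marker's group.

Link jobs have sizes between $92L$ and $108L$. So a machine of group $g$ holds at most $1+\beta_g$ of them, and by counting it holds exactly that many. The sum of their link indices is at most the intended sum, since one additional unit costs $4>3$. Summing over all machines shows that equality holds everywhere.

Let $a$ and $a+1$ be the two links of a machine. Add up $(\ell-a)(\ell-a-1)$ over all machines and all their link jobs, where $\ell$ is the link of the job. The total is determined by $\sum\ell^2$ and by the counts and index sums of the machines. It therefore equals its value in the intended distribution, which is $0$. All terms are nonnegative, so each machine holds only jobs of its own two links. The count and the index sum then force one inner job and $\beta_g$ outer jobs.

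Only $3$ spare units remain on each machine. Hence a machine with a heavy inner job has no heavy outer job. Let $u_g$ count the machines of group $g$ with a heavy inner job. Then $u_1+u_{-1}=W$. Since $W$ is odd, we may assume by symmetry that $u_1\ge(W+1)/2$.

For $1\le g<2L$, link $g$ has $(1+\beta_g)W/2$ heavy jobs, and group $g$ takes at most $\beta_g(W-u_g)$ of them. Thus

$$u_{g+1}-W/2\ \ge\ \beta_g\,(u_g-W/2).$$

It follows that $u_{2L}\ge W/2+3^L/2>W$, a contradiction. □

### The feasible faces

Each group $g$ has two *types* of *good* configurations, both containing one of its markers:

- the first type has a heavy inner job and $\beta_g$ light outer jobs;
- the second type has a light inner job and $\beta_g$ heavy outer jobs.

All good configurations have load at most $T$. Two jobs are of the same *kind* if they are markers of the same group, or if they belong to the same link and are both heavy or both light. For real $\theta$ and $g>0$ put

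$$u_{\pm g}(\theta)=W/2\pm\theta\,\beta_1\cdots\beta_{g-1}.$$

*Plan* $\theta$ takes $u_g(\theta)$ configurations of the first type and $W-u_g(\theta)$ of the second type in each group $g$. The recurrence above holds with equality, so every plan uses the right number of machines and of jobs of each kind. Plan $0$ has all entries equal to $W/2$. Plan $1/2$ has integer entries, some of them negative.

Let $\Pi$ be a partial schedule that assigns disjoint good configurations to $|\Pi|$ machines. We work in the $y$ variables of $\mathrm{clp}_0(T)$. Let $F_\Pi$ be the face on which the variables of $\Pi$ equal $1$ and all configurations that are not good have value $0$. Let $V_\Pi$ be the set of variables $y_{iC}$ with $i$ unused and $C$ good and disjoint from the jobs of $\Pi$.

**Lemma 6** *If $|\Pi|\le W/2-2$, then the affine hull of $F_\Pi$ contains an integer point.*

*Proof* Subtract the configurations of $\Pi$ from plan $0$. Every type keeps a count of at least $2$. Hence each kind has at least twice as many unused jobs as any good configuration needs.

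Spread the count of each type uniformly over the variables of that type in $V_\Pi$. By symmetry among the unused machines, and among the unused jobs of each kind, this gives a point of $F_\Pi$. It is positive on all of $V_\Pi$. So the affine hull consists of all solutions of the machine and job equations that equal $1$ on $\Pi$ and vanish outside $\Pi\cup V_\Pi$.

Now subtract $\Pi$ from plan $1/2$, and put the integer count of each type on a single variable of that type in $V_\Pi$. The errors in the machine equations are integers with sum zero. The same holds for the errors in the job equations of each kind.

Adding $1$ to $y_{iC}$ and subtracting $1$ from $y_{i'C}$ moves a unit of error between two unused machines. Doing the same with $y_{iC}$ and $y_{i,C-j+j'}$ moves a unit between two unused jobs $j,j'$ of the same kind. A suitable $C$, with $j\in C$ and $j'\notin C$, exists by the first paragraph. These moves remove all errors. □

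*Proof of Theorem 1(ii)* We show by induction on $r$ that $Z^r(F_\Pi)=F_\Pi\neq\emptyset$ whenever $|\Pi|+r\le W/2-2$. Lemma 6 gives the case $r=0$.

Let $r\ge1$. For $e\in\Pi\cup V_\Pi$, the face $F_\Pi\cap\{y_e=1\}$ contains $F_{\Pi\cup\{e\}}$. By induction and monotonicity, $e$ does not fail at level $r-1$. All other variables already vanish on $F_\Pi$, and Lemma 6 completes the step.

Taking $\Pi=\emptyset$ shows that $Z^r(\mathrm{clp}_0(T))\ne\emptyset$ for $r\le3^L/2-3$. Lemma 1(ii) transfers this to $\mathrm{clp}_\eta(T)$ and to the multiset LP. By Lemma 5, the optimal makespan is at least $T+1$. □

## 5 Machines with speeds and types (Theorem 2)

We use the following rounding theorem of Karp et al. [17].

**Lemma 7** *Let $B$ be a real matrix and $D>0$. Suppose that in every column the positive entries sum to at most $D$ and the negative entries sum to at least $-D$. Then every real vector $\xi$ can be rounded, each coordinate up or down, to an integer vector $\xi'$ with $(B\xi')_k<(B\xi)_k+D$ for every row $k$.*

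Put $\delta=\varepsilon/(6D)$, scale the speeds so that $T=1$, and discard types that have no machine. A number is *bounded* if it is at most a function of $\delta,K,D$. We fix a bounded integer $N_0$ below.

**Fast and slow machines** For each type $\tau$, let $\sigma_\tau$ be the larger of two numbers: the $N_0$-th largest speed of that type (zero if there is none), and its largest speed divided by $N_0$. A machine of type $\tau$ is *fast* if $s_i>\sigma_\tau$, and *slow* otherwise. Then:

(a) each type has fewer than $N_0$ fast machines, each of speed at most $N_0\sigma_\tau$;

(b) the machines of type $\tau$ with $s_i\ge\sigma_\tau$ have total speed at least $N_0\sigma_\tau$.

Partition the slow machines of type $\tau$ into *groups*. Group $g$ has speeds in $(s_g/(1+\delta),s_g]$, where $s_g=\sigma_\tau(1+\delta)^{-a}$ for an integer $a\ge0$. It is an *upper* group if $s_g>\delta\sigma_\tau$. The number of upper groups has a bound $G$ that does not depend on $N_0$.

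**Jobs** Job $j$ is *tiny* for type $\tau$ if $|p_j^\tau|\le\delta\sigma_\tau$. It is *soft* if it is tiny for some type, and *rigid* otherwise.

Job $j$ is *large* for a group $g$ of type $\tau$ if $|p_j^\tau|>\delta s_g$. Large jobs are long for the machines of $g$, and a configuration contains fewer than $D/\delta$ of them. A job that is not tiny for $\tau$ is large for every group of type $\tau$, and among these groups it can fit only in upper ones.

The *slot size* of $j$ for $g$ is $p_j^\tau$ rounded down coordinatewise to multiples of $\delta^2s_g$, or $\infty$ if $|p_j^\tau|>s_g$. The *class* of a rigid job is the list of its slot sizes for all upper groups.

**Patterns and shapes** Let machine $i$ lie in group $g$. The *pattern* of $(i,C)$ consists of $g$ and the multiset of classes of the rigid jobs in $C$. Its *shape* consists of the pattern and the multiset of slot sizes of the large soft jobs in $C$.

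Let $A$ have one column for each pattern that occurs in an upper group, and one zero column. It has a row for each upper group, indicating the patterns of that group, and a row for each class, counting its multiplicity.

The number $t$ of columns, the subdeterminants of $A$, and the number of shapes per group are bounded independently of $N_0$. Denote such bounds by $t$, $\Delta$ and $S$, and set

$$R=S+t^2\Delta,\qquad N_0=\lceil RD(2/\delta+G)/\delta\rceil .$$

*Proof of Theorem 2* For each pattern $\pi$ of an upper group, let $E_\pi$ be the set of variables $y_{iC}$ with that pattern. To the zero column assign the set $E_0$ of all $y_{iC}$ and $x_{ijC}$ with $i$ fast and $j$ rigid. By (a) and the load constraints, the variables in $E_0$ sum to at most $KN_0(1+DN_0/\delta)$.

Take a bounded integer $N$ larger than this number and than $t\Delta$, and let $r=tN+1$. Suppose that $Z^r(\mathrm{clp}_\eta(1))\ne\emptyset$, and let $F$ be the face of Lemma 2.

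*Step 1: rigid jobs.* The set $E_0$ cannot be rich, so it is frozen. Thus each fast machine has a fixed configuration on $F$. Each rigid job is either entirely on a fixed fast machine or entirely on slow machines. We place these configurations, and the rigid jobs of the first kind, permanently.

It follows that $Az$ is constant on $F$. Its entries are the sizes of the upper groups and the numbers of unplaced rigid jobs in each class. Fix a point $(x,y)\in F$, and let $\hat z\ge0$ be given by Lemma 3.

For each shape $\varphi$, let $w_\varphi$ be the total value of the variables $y_{iC}$ of that shape. Round each $w_\varphi$ down. Then decrease further where necessary, so that the shapes refining a pattern $\pi$ of an upper group have total at most $\hat z_\pi$. This gives integers $0\le\hat w_\varphi\le w_\varphi$ with

$$\sum_{\varphi\text{ in group }g}(w_\varphi-\hat w_\varphi)\le S+t\cdot t\Delta=R\qquad\text{for every group }g. \tag{1}$$

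Give shape $\varphi$ to $\hat w_\varphi$ machines of its group. Give the other machines of the upper groups patterns only, so that each $\pi$ is used exactly $\hat z_\pi$ times in all. The unplaced rigid jobs fill the positions of their classes exactly.

*Step 2: a fractional assignment of the soft jobs.* Keep the values $x_{ijC}$ of the unplaced soft jobs on the fast machines. For a shape with $w_\varphi>0$, put

$$\xi_\varphi(j)=\frac1{w_\varphi}\sum_{(i,C)\text{ of shape }\varphi}x_{ijC}.$$

Each machine of shape $\varphi$ receives the fraction $\xi_\varphi(j)$ of every soft job $j$. Large jobs go into the slots of their slot size, and they fill these slots exactly. The other jobs are assigned *loosely*, as are the unplaced soft jobs on fast machines.

Average the load constraints over the pairs $(i,C)$ of shape $\varphi$. This shows that all slot sizes of the shape, rigid and soft, together with the loosely assigned jobs, total at most $s_g$ in each coordinate. Replacing slot sizes by true sizes adds at most $(D/\delta)\delta^2s_g$, whichever jobs fill the slots. So every slow machine has load at most $(1+\delta)(1+D\delta)$. This includes the machines that received only a pattern.

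The fractions $(w_\varphi-\hat w_\varphi)\xi_\varphi(j)$ remain. Send each of them to the type of $\varphi$ if $j$ is tiny for that type, and otherwise to any type for which $j$ is tiny. We bound the total size, in the maximum norm, that is sent to type $\tau$.

- By (1), each group $g$ of type $\tau$ contributes at most $RDs_g$. These terms sum to at most $2RD\sigma_\tau/\delta$.
- Only upper groups send jobs to other types. Each sends a job mass of at most $RD/\delta$, so together they contribute at most $GRD\sigma_\tau$.

The total is at most $\delta N_0\sigma_\tau$. Assign it loosely to the machines in (b), in proportion to their speeds. This raises each load by at most $\delta$.

*Step 3: rounding.* Every loose assignment has $|p_{ij}|\le2\delta$. Apply Lemma 7 with one column for each fractional assignment, and with the following rows:

- one row per unplaced soft job, with entry $-D$ in the columns of that job;
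- one row per machine and slot size, with entry $D$ in the assignments to these slots;
- one row per machine and coordinate, with that coordinate of $p_{ij}/(2\delta)$ in the loose assignments to the machine.

After rounding, every job is assigned at least once, and we delete extra copies. No slot count is exceeded, and the loose load of each machine grows by less than $2D\delta$. The makespan is at most

$$(1+\delta)(1+D\delta)+\delta+2D\delta\le1+6D\delta=1+\varepsilon .\qquad\square$$

## 6 Integrality gap for SoS with extra machines (Theorem 3)

Level $r$ of SoS over a polytope in $[0,1]^E$ consists of linear functionals $\tilde{\mathbb E}$ on the polynomials of degree at most $2r+1$, taken modulo $x_e^2=x_e$. They must satisfy $\tilde{\mathbb E}[1]=1$ and $\tilde{\mathbb E}[f^2g]\ge0$ whenever $\deg f\le r$ and either $g=1$ or $g\ge0$ is a defining inequality. An equation counts as two inequalities. We identify $\tilde{\mathbb E}$ with its vector of values on monomials.

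### 6.1 The hard instances

The use of rapidly branching trees, encoded by intervals, to defeat extra bins is inspired by [22]. We need an obstruction that survives when arbitrarily many copies of the jobs are added. For this reason the next lemma allows negative integers.

Let $h=54c+6$. We build a rooted tree whose leaves all have depth $h$, processing the internal nodes in breadth-first order. The $k$-th internal node receives $d_k$ children, which form *batch* $k$. Here

$$B_0=1,\qquad d_k=6hB_{k-1},\qquad B_k=6d_kB_{k-1}.$$

Let $V_k$ be the union of the first $k$ batches. Let $b(v)$ be the batch of node $v$, with $b(\text{root})=0$. A child always lies in a later batch than its parent.

**Lemma 8** *Let $\delta_v$ be integers on the non-root nodes, with $\sum_{v\in V_k}\delta_v\le|V_k|/2$ for all $k$. Then their sum along some root-to-leaf path is at most $0$.*

*Proof* Let $H(v)$ be the sum along the path to $v$, with $H(\text{root})=0$. Suppose that $H>0$ at every leaf. Put $X=-\min_vH(v)\ge0$ and $a_k=\sum_{v\in V_k}(1+|\delta_v|)$.

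A node $v$ in batch $k$ has $\delta_v=H(v)-H(\text{parent})\ge-X-a_{k-1}$. Using $|\delta_v|=\delta_v+2\max(0,-\delta_v)$ and the hypothesis, we get

$$a_k\le2a_{k-1}+\tfrac32d_k+2d_k(X+a_{k-1}).$$

By induction, $a_k\le(X+1)B_k$.

The sum of $\delta_v$ over batch $k$ is at most $d_k/2+a_{k-1}$. So every internal node has a child with

$$\delta_v\le\frac12+\frac{X+1}{6h}. \tag{2}$$

Descend along such children from a node with $H=-X$. At the leaf we obtain $0<-X+h/2+(X+1)/6$, and hence $X\le h$. The right side of (2) is then less than $1$, so these children have $\delta_v\le0$. Descending from the root now gives a leaf with $H\le0$, a contradiction. □

Let $k^*$ be the number of batches, let $Q=2\max_kd_k$, and put $\lambda_k=Q^{k^*-k}$. Give each node $v$ an interval $I_v=[l_v,r_v)$ of length $\lambda_{b(v)}$. The root starts at $0$. The children of a node $u$ start at $l_u+2i\lambda_{b(u)+1}$ for $i=0,1,\dots$. Their intervals lie inside $I_u$, with gaps of at least $\lambda_{b(u)+1}$ between them.

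Let $U=5\lambda_0$ and $T=19U$. There are three kinds of jobs:

- a *start* at the point $s$ has size $5U-s$;
- an *end* at the point $e$ has size $6U+e$;
- a *length* $\lambda$ has size $8U-\lambda$.

All parameters lie in $[0,U/5]$, so all sizes lie in $(T/4,T/2)$. One job of each kind fits on a machine exactly when $e-s\le\lambda$.

The job set $\mathcal A$ consists of:

- for each non-root node $v$, one start and one end at $l_v$, and one start and one end at $r_v$;
- for each leaf $w$, a further $h/6$ starts at $l_w$ and $h/6$ ends at $r_w$;
- $d_k/6$ lengths $\lambda_k$ for each $k\ge1$, and enough lengths $0$ to make the three kinds equally numerous.

Let $m_0$ be the number of jobs of each kind. The set $\mathcal A'$ is obtained from $\mathcal A$ by moving the further ends of each leaf $w$ from $r_w$ to $l_w$. This only shortens jobs. For an integer $N\ge0$, the instance $\mathcal I_N$ has the jobs $(6N+2)\mathcal A+\mathcal A'$ and $m=(6N+3)m_0$ machines.

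**Lemma 9** *With makespan $T$, the jobs $\mathcal A'$ fit on $m_0$ machines, and the jobs $6\mathcal A$ fit on $6m_0$ machines.*

*Proof* In $\mathcal A'$, the starts and the ends occupy the same multiset of points. Pair them accordingly and add arbitrary lengths.

For $6\mathcal A$, give each non-root node $v$ a machine with start $l_v$, end $r_v$ and length $\lambda_{b(v)}$. This uses all nonzero lengths. Among the remaining jobs, the number of starts at or before a point $x$, minus the number of such ends, equals

$$h\cdot\mathbf 1[x\text{ lies in a leaf interval}]-|\{v\text{ non-root}:x\in I_v\}|\ \le\ 0 .$$

So the $i$-th smallest end is at most the $i$-th smallest start, and these pairs fit with lengths $0$. □

**Lemma 10** *For every $N\geq 0$, the jobs of $\mathcal I_N$ do not fit on $m+c$ machines with makespan $T$.*

*Proof* Suppose that they do. Give starts, ends and lengths the weights $5$, $6$ and $8$. A machine holds at most three jobs, so its weight is at most $19$. Weight $19$ requires one job of each kind, and we call such a machine *regular*. The total weight is $19m$, so at most $19c$ machines are not regular. Hence at most $18c$ jobs of each kind lie outside regular machines.

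A regular machine *covers* a leaf $w$ if its start and end satisfy $s\le l_w<e$. In $\mathcal I_N$, the starts at or before $l_w$ outnumber such ends by $(N+1/3)h$. So $w$ is covered by at least $(N+1/3)h-18c>Nh$ machines.

Charge each machine that covers some leaf to the lowest common ancestor $v$ of the leaves it covers. We claim that its length is at least $\lambda_{b(v)}$.

- If $v$ is a leaf, then no end lies in the interior of $I_v$. So $e-s\ge\lambda_{b(v)}$.
- Otherwise the machine spans a gap between two children of $v$. So its length exceeds $\lambda_{b(v)+1}$, and it is therefore at least $\lambda_{b(v)}$.

In particular, $v$ is not the root. Let $N+\delta_v$ be the number of machines charged to $v$. There are $(N+1/2)|V_k|$ lengths that are at least $\lambda_k$, so $\sum_{v\in V_k}\delta_v\le|V_k|/2$. A machine covering $w$ is charged to a node on the path to $w$, so all root-to-leaf sums of $\delta$ are positive. This contradicts Lemma 8. □

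**Corollary 2** *For every $c$ there is a bin packing instance $\mathcal B$, with at most three items per bin, such that $k\mathcal B$ needs more than $\mathrm{LP}(k\mathcal B)+c$ bins for every odd $k$. Here $\mathrm{LP}$ is the value of the configuration LP.*

*Proof* Take $\mathcal B=3\mathcal A$. Halving a packing of $2k\mathcal B$ from Lemma 9 gives $\mathrm{LP}(k\mathcal B)\le3km_0$. For $k=2N+1$, the instance $\mathcal I_N$ arises from $k\mathcal B$ by shortening jobs, so Lemma 10 applies. □

### 6.2 The feasible solutions

We reduce from the counting principles modulo $2$ and modulo $3$, following [6, 13]. Combining two primes to defeat an integer relaxation is an idea of Lichter and Pago [20].

For $q\in\{2,3\}$ we divide $\mathcal I_N$ into $qN+1$ *tokens*, each owning some jobs and some machines.

- For $q=2$, there are $2N$ tokens with jobs $3\mathcal A$ and one token with jobs $2\mathcal A+\mathcal A'$. Each owns $3m_0$ machines.
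- For $q=3$, we schedule $\mathcal A'$ permanently on $m_0$ machines. Each of the $3N+1$ tokens has the jobs $2\mathcal A$ and owns $2m_0$ machines.

By Lemma 9, the jobs of any $q$ tokens fit on the machines of those tokens.

There is $\alpha>0$ such that, for every large even $\nu$, some cubic graph $\Gamma$ on $\nu$ vertices has at least $\alpha|Y|$ edges leaving each vertex set $Y$ with $|Y|\le\nu/2$ [3]. Let $N=3\nu/2$ be its number of edges, and orient the edges arbitrarily. Place $q$ tokens on each edge, and the last token on a vertex $v_0$.

Given $\omega\in\{0,\dots,q-1\}^N$, edge $e$ sends its first $\omega_e$ tokens to its head and the others to its tail. A vertex $v$ is *satisfied* if it then holds a multiple of $q$ tokens, that is, if

$$\sum_{e\text{ into }v}\omega_e-\sum_{e\text{ out of }v}\omega_e+\mathbf 1[v=v_0]\equiv0\pmod q .$$

A satisfied vertex splits its tokens into sets of size $q$ and schedules each set, following a fixed rule. An unsatisfied vertex leaves the machines of its tokens empty.

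In each of the LPs in Theorem 3, every variable is determined by the jobs on one machine. It thus becomes a 0/1 function of $\omega$ that depends on at most five edges.

Let $\mu_v$ be the uniform distribution on those $\omega$ that satisfy all vertices other than $v$. Since $\Gamma$ is connected, its support is a coset of a subgroup of $\mathbb Z_q^N$. Put $s=\alpha\nu/4$.

**Lemma 11** *There is a linear functional $\tilde{\mathbb E}_q$, defined on the span of the functions that depend on fewer than $s$ edges, with the following properties.*

*(i) If $g$ depends only on an edge set $S$ with $|S|<s$, then $\tilde{\mathbb E}_q[g]=\mathbb E_{\mu_v}[g]$ for some vertex $v$ that has an incident edge outside $S$.*

*(ii) If $g$ is a real linear combination of functions that each depend on fewer than $s/3$ edges, then $\tilde{\mathbb E}_q[g^2]\ge0$.*

*Proof* For $|S|<s$, the graph $\Gamma-S$ has a component $\mathcal K(S)$ with more than $\nu/2$ vertices. Otherwise some union of components would have between $\nu/4$ and $\nu/2$ vertices, contradicting the expansion.

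Let $v,v'\in\mathcal K(S)$. Adding a unit flow along a path between them in $\Gamma-S$ maps $\mu_v$ to $\mu_{v'}$. So the two distributions have the same marginal on $S$.

For a character $\chi$ of $\mathbb Z_q^N$ with support $S$ of size less than $s$, set $\tilde{\mathbb E}_q[\chi]=\mathbb E_{\mu_v}[\chi]$ for any $v\in\mathcal K(S)$. Extend linearly. Property (i) follows, because $S\subseteq S'$ implies $\mathcal K(S')\subseteq\mathcal K(S)$.

For (ii), consider the characters with support smaller than $s/3$. For any three of them, a single $\mu_v$ evaluates all the products $\chi\bar\chi'$. Such a product has mean zero unless it is constant on the support of $\mu_v$. Hence $\tilde{\mathbb E}_q[\chi\bar\chi']\ne0$ defines an equivalence relation. In a class with representative $\chi_0$ we have

$$\tilde{\mathbb E}_q[\chi\bar\chi']=\tilde{\mathbb E}_q[\chi\bar\chi_0]\cdot\overline{\tilde{\mathbb E}_q[\chi'\bar\chi_0]}.$$

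So the matrix $(\tilde{\mathbb E}_q[\chi\bar\chi'])$ is block diagonal with positive semidefinite blocks of rank one. □

*Proof of Theorem 3* Part (i) is Lemma 10, since all sizes are integers.

For part (ii), let $r$ satisfy $15(r+1)<s$. Since $n=(18N+9)m_0$, we can take $r=\lfloor\gamma n\rfloor$ for some $\gamma>0$ depending only on $c$, and all large $\nu$. Evaluate polynomials in the LP variables by substituting their functions of $\omega$ and applying $\tilde{\mathbb E}_q$. We check the constraints.

Let $g=1$, or let $g\ge0$ be a constraint involving a single machine. Then $g$ is a nonnegative function of at most five edges. So $f^2g=(f\sqrt g)^2$ has nonnegative value by Lemma 11(ii).

Now let $g=0$ be the equation of a job. If the job is scheduled permanently, then $g$ vanishes identically. Otherwise, $g$ depends only on the edges at the one or two vertices that the job's token can reach, and it vanishes when these vertices are satisfied. Multiply $g$ by a monomial of degree at most $2r$, and include all those edges in $S$. The vertex $v$ in Lemma 11(i) is then different from these vertices, so the product has value $0$. The covering equations of the multiset LP are sums of such equations.

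Thus $\tilde{\mathbb E}_2$ and $\tilde{\mathbb E}_3$ are both feasible at level $r$. By Lemma 11(i), the value of a monomial under $\tilde{\mathbb E}_q$ is a probability under some $\mu_v$, and so it lies in $q^{-N}\mathbb Z$. Choose integers $a,b$ with $a2^N+b3^N=1$. Then

$$a2^N\,\tilde{\mathbb E}_2+b3^N\,\tilde{\mathbb E}_3$$

is an integer point in the affine hull of the relaxation. □

## 7 Discussion

**Other hierarchies** Theorem 1(ii) is a lower bound for the hierarchy $Z^r$ only. Is there a problem-independent operator, computable in polynomial time at each fixed level, that reaches gap $1+\varepsilon$ in $\mathrm{poly}(1/\varepsilon)$ rounds?

**Other basic relaxations** Our upper bounds use the configuration variables, since one probe must be able to fix the whole set of long jobs on a machine. We make no such claim for $Z^r$ applied directly to the assignment LP.

**Extra machines** The target $T$ in Theorem 3 grows extremely fast with $c$, so the resulting gap $1+1/T$ is very close to $1$. It would be interesting to determine the true trade-off between extra machines and makespan for linearly many rounds of SoS.
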